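\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{result}{Result}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\def\bX{\mathbf{X}}\def\bY{\mathbf{Y}}\def\bZ{\mathbf{Z}}
\def\bV{\mathbf{V}}\def\bG{\mathbf{G}}\def\bK{\mathbf{K}}
\def\bc{\mathbf{c}}\def\bw{\mathbf{w}}\def\bz{\mathbf{z}}
\def\Isc{\mathcal{I}}\def\Ssc{\mathcal{S}}\def\Hsc{\mathcal{H}}
\def\Xsc{\mathcal{X}}\def\Gsc{\mathcal{G}}\def\Ksc{\mathcal{K}}
\def\Psc{\mathcal{P}}\def\Asc{\mathcal{A}}\def\Bsc{\mathcal{B}}
\def\A{\mathrm{A}}\def\B{\mathrm{B}}\def\real{\mathbb{R}}
\def\tr{\operatorname{tr}}\def\vech{\operatorname{vech}}
\def\dist{\operatorname{dist}}
\def\convdist{\stackrel{D}{\longrightarrow}}
\def\convprob{\stackrel{P}{\longrightarrow}}
\def\bhat{\widehat\beta}\def\psit{\widetilde\psi}
\def\Sigt{\widetilde\Sigma}\def\sigt{\widetilde\sigma}
\def\bVt{\widetilde{\mathbf{V}}}
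\def\bib{\vskip6pt\par\noindent\hangindent=1cm\hangafter=1}

\begin{document}

\begin{center}
{\Large\bf A Fourth Moment Threshold for Precise Asymptotics\\[2mm]
in Linear Mixed Models with Crossed Random Slopes}\\[5mm]
Claude. Autonomous unpublished manuscript\\[7mm]
{\large\bf Abstract}
\end{center}

Jiang, Wand and Ghosh found that, for independent and identically
distributed predictors, fixed effects in a Gaussian linear mixed model
with crossed random slopes behave as in a nested model. Their estimators
have variances of order $1/m$ or $1/N$, where $m$ is the number of rows
and $N$ is the sample size. We study how far this extends to exchangeable
predictors that may depend on the row, column and cell. The table is
complete, with comparable dimensions and comparable, subexponential cell
counts. The random effects predictors have within-row and within-column
second moment matrices that are bounded below. If these predictors have
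four moments then only the same two orders occur. We give the joint limit
law of the maximum likelihood estimators, and necessary and sufficient
conditions for the earlier covariance formulae. Two moments suffice for
nested models, but for crossed models four cannot be lowered. We construct
predictors, with all moments of order below four, for which the best
attainable variance has order $m^{-1-\gamma}$ for any given
$\gamma\in(0,1)$. With larger cells, no non-random scaling makes the
estimator asymptotically standard normal. Finally, for smooth
non-degenerate functions of a row-plus-column variable such as age,
$d$ row effects and $d'$ column effects impose the slow rate on a space
of dimension exactly $d+d'$.

\vskip2mm\noindent
\textit{Keywords:} Age-period-cohort models, exchangeable arrays,
lower bounds, maximum likelihood estimation.

\section{Introduction}

When every subject in a study responds to every item, it is usual to give
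both subjects and items random intercepts and random slopes
(e.g.\ Barr \textit{et al.}, 2013). The precision with which a fixed
effect can be estimated then depends on how its predictor is related to
the random effects. With $m$ subjects, a comparable number of items and
$N$ responses, variances of order $1/m$ and $1/N$ both occur. Since $N$
has order at least $m^2$, the distinction governs any sample size
calculation.

General likelihood theory that covers crossed designs includes Miller
(1977) and Jiang (1996). More recently, Ekvall \& Bottai (2025) obtained
uniform normal approximations for the score. Lyu \textit{et al.}\ (2024)
give explicit limit laws for balanced tables with crossed random
intercepts and a random interaction. They allow non-Gaussian responses
and predictors at the row, column, cell and observation levels, but no
random slopes. The work closest to ours is Jiang, Wand \& Ghosh (2025),
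henceforth JWG. They allow random slopes and unequal cell counts, and take
the predictor vectors to be independent and identically distributed
(i.i.d.). Subject to some unspecified regularity conditions, they find
variances of order $1/m$ for fixed effects that have a random partner and
of order $1/N$ for the rest, with constants like those of nested models.

Independence rules out many common predictors, such as the frequency of a
word, the sex of a subject or the age of a cohort in a given year. In this
article the predictors form an exchangeable array, and we ask how much of
the JWG theory survives. There are three findings, whose assumptions are
set out in Sections \ref{sec:normal} and \ref{sec:differ}.

First, suppose that the table is complete and roughly balanced, and that
the random effects predictors vary sufficiently within each row and column
and have four moments. Then there are still only two rates, but having a
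random partner no longer decides which applies. Result \ref{res:main}
identifies the slow and fast contrasts and their covariances. Corollary
\ref{cor:iff} shows that the JWG fixed effects formulae are lower bounds,
and says exactly when they are attained.

Second, this is as far as a moment condition can take the two-rate
description. It holds in nested models with two moments. Result
\ref{res:rates} gives crossed models, with every moment of order below
four, in which each intermediate polynomial rate is the best attainable.
Even asymptotic normality under non-random scaling can fail.

Third, nested and crossed models also differ for bounded and smooth
predictors. Result \ref{res:age} counts the smooth functions of age that
are slowed by cohort and period random effects. For example, random
intercepts and linear slopes on both factors slow the quadratic and cubic
fixed effects, although neither factor does so alone.

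Several ideas are borrowed. Compactness of a conditional expectation
operator is a standard route to closedness of a sum of function spaces
(Breiman \& Friedman, 1985; Bickel \textit{et al.}, 1993, Appendix A.4),
and such sums are known not to be closed in general (R\"uschendorf \&
Thomsen, 1998). Comparison of a sampled kernel with its integral operator
is in the spirit of Koltchinskii \& Gin\'e (2000). The consistency proof
uses affinities and nets as in Le Cam (1973). The random intercepts case
of Result \ref{res:age} is the classical age-period-cohort confounding
(Holford, 1983; Luo \& Hodges, 2020).

Section \ref{sec:model} describes the model and Section \ref{sec:normal}
gives the limit law. Section \ref{sec:differ} contains the examples, and
Section \ref{sec:utility} a consequence for study design. Section
\ref{sec:conclude} concludes. All proofs are in the supplement that
follows the references.

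\section{Model Description and Attainable Variances}\label{sec:model}

Index the observations by $e=(i,i',j)$, with row $1\le i\le m$, column
$1\le i'\le m'$ and replicate $1\le j\le n_{ii'}$. The counts $n_{ii'}$
are non-random and sum to $N$. Primes mark column quantities. The model is
\begin{equation}\label{eq:model}
\begin{gathered}
Y_e=X_e^T\beta+Z_e^TU_i+Z_e'^{\,T}U'_{i'}+\epsilon_e,\\
U_i\sim N(0,\Sigma),\qquad U'_{i'}\sim N(0,\Sigma'),\qquad
\epsilon_e\sim N(0,\sigma^2),
\end{gathered}
\end{equation}
where the random effects and errors are independent of each other and of
the predictors. The vectors $X_e$, $Z_e$ and $Z'_e$ have fixed dimensions
$p$, $d$ and $d'$. The true parameters are fixed, with $\Sigma$ and
$\Sigma'$ positive definite and $\sigma^2>0$. The \emph{nested model} is
(\ref{eq:model}) with the $U'_{i'}$ term deleted.

The predictors are generated by
\begin{equation}\label{eq:array}
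(X_e,Z_e,Z'_e)=f(a_i,b_{i'},\xi_{ii'},\zeta_{ii'j}).
\end{equation}
Here $f$ is a fixed measurable function, and its four arguments come from
mutually independent i.i.d.\ families with fixed laws. This is the usual
form of a row-column exchangeable array (Aldous, 1981), with replication
added. We write $(X,Z,Z',a,b)$ for a generic copy and $\Xsc$ for the full
set of predictor data. The JWG model has
\begin{equation}\label{eq:JWG}
X=(X_\A^T,X_\B^T)^T,\qquad \beta=(\beta_\A^T,\beta_\B^T)^T,\qquad
Z=Z'=X_\A,
\end{equation}
and the i.i.d.\ case is that in which $f$ depends only on its last
argument.

Stacking gives $\bY|\Xsc\sim N(\bX\beta,\bV)$, where
$$\bV\equiv\bZ\bG\bZ^T+\sigma^2I,\qquad
\bG\equiv\mbox{blockdiag}(I_m\otimes\Sigma,\ I_{m'}\otimes\Sigma')$$
and $\bZ$ is the $N\times(dm+d'm')$ random effects design matrix. The
estimator $(\bhat,\widehat\Sigma,\widehat\Sigma',\widehat\sigma^2)$ is any
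global maximizer of this likelihood, with the covariance matrices allowed
to be positive semidefinite. The Fisher information for $\beta$ is
$$\Isc\equiv\bX^T\bV^{-1}\bX.$$

We call $\bc^T\Isc^{-1}\bc$ the \emph{attainable variance} of
$\bc^T\beta$, for the following classical reason. If $\bV$ is known then
the generalized least squares estimator is sufficient and has the
$N(\beta,\Isc^{-1})$ distribution given $\Xsc$. The minimax bound for a
normal mean therefore shows that every estimator $\widehat\theta$
satisfies
\begin{equation}\label{eq:minimax}
\sup_\beta E\{(\widehat\theta-\bc^T\beta)^2|\Xsc\}\ge\bc^T\Isc^{-1}\bc.
\end{equation}
Similarly, by the Neyman--Pearson lemma, a test of $\bc^T\beta=0$ with
conditional level $\alpha$ has conditional power at most
\begin{equation}\label{eq:power}
\Phi\{\Phi^{-1}(\alpha)+\Delta(\bc^T\Isc^{-1}\bc)^{-1/2}\}
\quad\mbox{when }\bc^T\beta=\Delta>0.
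\end{equation}
Thus the variances found below are limits on all procedures.

\section{Asymptotic Normality Result}\label{sec:normal}

Put $M(a)\equiv E(ZZ^T|a)$ and $M'(b)\equiv E(Z'Z'^{\,T}|b)$. We use four
assumptions:
\begin{itemize}
\item[(B1)] $m,m'\to\infty$ with $m/m'\to\rho\in(0,\infty)$. All
$n_{ii'}\ge1$, the ratio $\max n_{ii'}/\min n_{ii'}$ is bounded and
$\log N=o(m)$.
\item[(B2)] $X$, $Z$ and $Z'$ have finite second moments, $E(XX^T)$ is
non-singular, and $M(a)$ and $M'(b)$ are almost surely non-singular.
\item[(B3)] The eigenvalues of $M(a)$ and $M'(b)$ are bounded away from
zero.
\item[(B4)] $E(|Z|^2+|Z'|^2\,|\,a,b)$ has a finite second moment.
\end{itemize}
Assumption (B4) holds if $Z$ and $Z'$ have finite fourth moments. For
i.i.d.\ predictors, (B3) and (B4) follow from (B2).

A \emph{representation} of $h\in\real^p$ is a pair of square integrable
functions $u(a)\in\real^d$ and $v(b)\in\real^{d'}$ such that
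\begin{equation}\label{eq:rep}
X^Th=Z^Tu(a)+Z'^{\,T}v(b)\quad\mbox{almost surely}.
\end{equation}
It is a way for the random effects to imitate a shift of $\beta$ by $h$.
Let $\Ssc$ be the subspace of those $h$ that have a representation, and
give pairs the Hilbert space norm
$$\|(u,v)\|^2\equiv E(u^T\Sigma^{-1}u)+\rho^{-1}E\{v^T(\Sigma')^{-1}v\}.$$
Let $\Hsc\subset L^2$ consist of all sums $Z^Tu(a)+Z'^{\,T}v(b)$ in which
$u$ and $v$ are measurable and both terms are square integrable. Let $P_1$
and $P_2$ have orthonormal columns that span $\Ssc$ and $\Ssc^\perp$.
Define symmetric matrices $J_1$ and $J_2$ by
\begin{align*}
x^TJ_1x&\equiv\min\{\|(u,v)\|^2:(u,v)\mbox{ represents }P_1x\},\\
y^TJ_2y&\equiv\sigma^{-2}\dist^2(X^TP_2y,\Hsc),
\end{align*}
with distance taken in $L^2$. Lastly, put
$\Upsilon(\Sigma)\equiv2D^+(\Sigma\otimes\Sigma)D^{+T}$, where $D^+$ is the
Moore--Penrose inverse of the duplication matrix $D$ of the appropriate
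order.

\begin{result}\label{res:main}
Assume (\ref{eq:model}), (\ref{eq:array}) and (B1)--(B4). Then $J_1$ and
$J_2$ are positive definite, the maximum likelihood estimator exists with
probability tending to one, and
\begin{equation}\label{eq:CLT}
\left[\begin{array}{c}
(mJ_1)^{1/2}P_1^T(\bhat-\beta)\\[1ex]
(NJ_2)^{1/2}P_2^T(\bhat-\beta)\\[1ex]
\{\Upsilon(\Sigma)/m\}^{-1/2}\vech(\widehat\Sigma-\Sigma)\\[1ex]
\{\Upsilon(\Sigma')/m'\}^{-1/2}\vech(\widehat\Sigma'-\Sigma')\\[1ex]
(2\sigma^4/N)^{-1/2}(\widehat\sigma^2-\sigma^2)
\end{array}\right]\convdist N(0,I).
\end{equation}
For $\bc\ne0$, the attainable variance of $\bc^T\beta$ is
$$\bc^T\big(m^{-1}P_1J_1^{-1}P_1^T+N^{-1}P_2J_2^{-1}P_2^T\big)\bc\,
\{1+o_P(1)\}.$$
For the nested model the same conclusions hold without (B4), after
deleting everything that involves $Z'$, $v$ or $\Sigma'$.
\end{result}

To compare with JWG, let
$R\equiv X_\B-E(X_\B X_\A^T)\{E(X_\A X_\A^T)\}^{-1}X_\A$ and
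$C_\B\equiv\{E(RR^T)\}^{-1}$. Their asymptotic covariance matrices are
$\Sigma/m+\Sigma'/m'$ for $\bhat_\A$ and $\sigma^2C_\B/N$ for $\bhat_\B$.

\begin{corollary}\label{cor:iff}
Assume the crossed setting of Result \ref{res:main}, and (\ref{eq:JWG}).
\begin{itemize}
\item[(a)] The limit law of $m^{1/2}(\bhat_\A-\beta_\A)$ has covariance
matrix at least $\Sigma+\rho\Sigma'$. Equality holds if and only if
$h_\A=E(u)+E(v)$ for every representation of every $h\in\Ssc$.
\item[(b)] $N^{1/2}(\bhat_\B-\beta_\B)\convdist N(0,\sigma^2C_\B)$ if and
only if $E(X_\A R^T|a)=E(X_\A R^T|b)=0$ almost surely. Otherwise, either
the limiting covariance matrix exceeds $\sigma^2C_\B$ by a non-zero
positive semidefinite matrix, or some contrast of $\beta_\B$ has
attainable variance of exact order $1/m$.
\item[(c)] The conditions in (a) and (b) both hold if $E(XX^T|a)$ and
$E(XX^T|b)$ are constant.
\end{itemize}
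\end{corollary}

We add four remarks.
\begin{itemize}
\item[1.] A contrast $\bc^T\beta$ has variance of order $1/N$ if
$\bc\perp\Ssc$, and of order $1/m$ otherwise. The space $\Ssc$ depends
only on the law of the predictors.
\item[2.] The last three components of (\ref{eq:CLT}) agree with those of
JWG. Lemma \ref{lem:mle} proves their limit under (B1) and (B2) alone. So
it is the fixed effects that are sensitive to dependent predictors.
\item[3.] For i.i.d.\ predictors with two moments, Result \ref{res:main}
and Corollary \ref{cor:iff}(c) give Result 1 of JWG, using subsequences if
$m/m'$ does not converge. The only additional regularity conditions needed
there are non-singularity of $E(XX^T)$, $\Sigma$ and $\Sigma'$, and
$\sigma^2>0$. One observation per cell suffices.
\item[4.] If $Z=Z'=1$ then (B3) and (B4) are automatic, and $h\in\Ssc$
means that $X^Th$ is a row term plus a column term. This accords with the
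classification of predictors in Lyu \textit{et al.}\ (2024). The threshold
in the next section can therefore appear only with random slopes.
\end{itemize}

\section{Nested/Crossed Asymptotics Differences}\label{sec:differ}

\subsection{Intermediate Rates Below Four Moments}

Fix $\gamma\in(0,1)$ and put $\kappa\equiv1/\{2(1-\gamma)\}$ and
$s_k\equiv2^{\kappa k}$. Let $P(a=k)=P(b=k)=2^{-k}$ for $k=1,2,\ldots$. In
(\ref{eq:JWG}) take the scalar predictors
\begin{equation}\label{eq:example}
(X_\A,X_\B)=\begin{cases}
(2^{a/2},\ 0)&\mbox{if }a=b,\\
(1/(s_a-s_b),\ 1)&\mbox{if }a\ne b.
\end{cases}
\end{equation}
Let $\Isc_\B$ be the reciprocal of the attainable variance of $\beta_\B$.

\begin{result}\label{res:rates}
The predictors (\ref{eq:example}) satisfy (B2) and (B3), with
$1\le M(a),M'(b)\le4$, and have finite moments of every order below four.
Let $m=m'\to\infty$ and $n_{ii'}=n\ge1$, with $\log n=o(m)$. Then
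$\Isc_\B^{1/2}(\bhat_\B-\beta_\B)\convdist N(0,1)$, and the following hold.
\begin{itemize}
\item[(a)] If $(mn)^{1-\gamma}/m\to0$ then $\Isc_\B/\{m(mn)^\gamma\}$ and
its reciprocal are bounded in probability. In particular, for $n=1$ the
attainable variance of $\beta_\B$ has exact order $m^{-1-\gamma}$.
\item[(b)] If $(mn)^{1-\gamma}/m\to\infty$ then no non-random sequence
$\tau_m$ satisfies $\tau_m(\bhat_\B-\beta_\B)\convdist N(0,1)$.
\item[(c)] If either random factor is deleted from the model then
$N^{1/2}(\bhat_\B-\beta_\B)$ has a non-degenerate normal limit.
\end{itemize}
\end{result}

The mechanism is the identity $X_\B=X_\A(s_a-s_b)$. The two random slopes
together can imitate $\beta_\B$, but only through functions that are not
square integrable. Truncating these functions trades lack of fit against
the size of the random effects, and the best trade sets the rate.

Assumptions (A1)--(A3) of JWG hold in case (a) with
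$n=\lceil\log m\rceil$, and in case (b) with $\gamma=1/4$ and
$n=\lceil m^{1/2}\rceil$. There is no conflict with their result, since
these predictors are not independent.

The proofs of (a) and (b) are unchanged if $2^{a/2}$ in (\ref{eq:example})
is replaced by $2^{1/2}$. The predictors are then bounded and only (B3)
fails. Hence neither (B3) nor (B4) can be removed from the crossed case of
Result \ref{res:main}.

\subsection{Functions of Age}

Let the rows be birth cohorts and the columns be survey years. With $a$
the negative of the birth year and $b$ the survey year, age is $t=a+b$.
Below, smooth means infinitely differentiable on the closed range of $t$.

\begin{result}\label{res:age}
Let $a$ and $b$ each have a density that is positive on a compact interval
and zero elsewhere. Let $Z=\phi_1(t)$ and $Z'=\phi_2(t)$, where $\phi_1$
and $\phi_2$ are smooth and the entries of each are linearly independent
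on every subinterval. Then (B3) and (B4) hold. Let $\Gsc$ be the space of
smooth $g$ such that $g(t)=Z^Tu(a)+Z'^{\,T}v(b)$ almost surely for some
square integrable $u$ and $v$.
\begin{itemize}
\item[(a)] The dimension of $\Gsc$ is exactly $d+d'$. For the nested
model, $\Gsc$ is the $d$-dimensional span of the entries of $\phi_1$.
\item[(b)] If $Z=(1,t,\ldots,t^{d-1})^T$ and $Z'=(1,t,\ldots,t^{d'-1})^T$
then $\Gsc$ consists of the polynomials of degree less than $d+d'$.
\item[(c)] In (\ref{eq:JWG}) let $X_\A=(1,t)^T$ and $X_\B=t^2$. Assume
(B1), $m=m'$ and $\Sigma=\Sigma'$, and that $a$ and $b$ have the same law.
With $\Sigma_{22}$ denoting the slope variance,
$$m^{1/2}(\bhat_\B-\beta_\B)\convdist
N\Big(0,\ \frac{\Sigma_{22}}{2\,\mathrm{Var}(a)}\Big).$$
\end{itemize}
\end{result}

If the entries of $X$ are smooth functions of $t$ then
$\Ssc=\{h:X^Th\in\Gsc\}$. So when both factors carry the same random
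slopes, crossing doubles the dimension of the space of slow functions of
age, whichever admissible basis is used. In (c) the quadratic effect has
no random partner, and either nested model estimates it with variance of
order $1/N$. Its limiting variance in the crossed model involves neither
$\sigma^2$ nor the cell counts.

\section{Statistical Utility}\label{sec:utility}

Corollary \ref{cor:iff} says when a sample size formula derived for
i.i.d.\ predictors may be used more widely. Result \ref{res:main} supplies
a replacement when it may not.

Take the setting of Result \ref{res:age}(c), with $a$ and $b$ uniform with
mean zero and unit variance. Let $\sigma=1$ and $\Sigma_{22}=0.25$, with
one observation per cell. Suppose that a one-sided test of $\beta_\B=0$ at
level $\alpha=0.05$ should have power $P=0.9$ at $\beta_\B=\Delta=0.05$.
Here $C_\B=1/5.6$, so the variance $\sigma^2C_\B/N$ suggests $m=m'=25$.
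Result \ref{res:age}(c) gives instead
$$m=\left\lceil\frac{\{\Phi^{-1}(1-\alpha)+\Phi^{-1}(P)\}^2\,\Sigma_{22}}
{2\Delta^2\,\mathrm{Var}(a)}\right\rceil=429.$$

The failure of the smaller design is not an artefact of the asymptotics.
For any $m$ and any cell counts, Section \ref{sec:ageProof} shows that
\begin{equation}\label{eq:finite}
\Isc_\B\le\Big\{\sum_i(a_i-Ea)^2+\sum_{i'}(b_{i'}-Eb)^2\Big\}
\Big/\Sigma_{22}.
\end{equation}
If $m=25$ and the sum in braces equals its expected value $50$, then
(\ref{eq:power}) shows that every test has conditional power below $0.18$,
however many observations each cell contains.

\section{Concluding Remarks}\label{sec:conclude}

Under (B1)--(B3), the two-rate description of fixed effects extends from
i.i.d.\ to exchangeable predictors with four moments, and four is the
smallest exponent for which this is true in crossed models. Even for
bounded predictors, nested and crossed models can assign different rates
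to the same effect. We have treated only Gaussian responses, complete
tables of comparable dimensions and non-singular random effects covariance
matrices. Result \ref{res:rates}(a) determines orders and not constants.
We have not studied the moment threshold for three or more crossed
factors.

\section*{References}

\bib Aldous, D.J. (1981). Representations for partially exchangeable
arrays of random variables. \textit{Journal of Multivariate Analysis},
\textbf{11}, 581--598.

\bib Barr, D.J., Levy, R., Scheepers, C. \& Tily, H.J. (2013). Random
effects structure for confirmatory hypothesis testing: keep it maximal.
\textit{Journal of Memory and Language}, \textbf{68}, 255--278.

\bib Bickel, P.J., Klaassen, C.A.J., Ritov, Y. \& Wellner, J.A. (1993).
\textit{Efficient and Adaptive Estimation for Semiparametric Models}.
Baltimore: Johns Hopkins University Press.

\bib Breiman, L. \& Friedman, J.H. (1985). Estimating optimal
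transformations for multiple regression and correlation. \textit{Journal
of the American Statistical Association}, \textbf{80}, 580--598.

\bib Ekvall, K.O. \& Bottai, M. (2025). Uniform inference in linear mixed
models. arXiv:2507.19633.

\bib Holford, T.R. (1983). The estimation of age, period and cohort
effects for vital rates. \textit{Biometrics}, \textbf{39}, 311--324.

\bib Jiang, J. (1996). REML estimation: asymptotic behavior and related
topics. \textit{The Annals of Statistics}, \textbf{24}, 255--286.

\bib Jiang, J., Wand, M.P. \& Ghosh, S. (2025). Precise asymptotics for
linear mixed models with crossed random effects. arXiv:2409.05066, version
dated 11th September 2025.

\bib Koltchinskii, V. \& Gin\'e, E. (2000). Random matrix approximation of
spectra of integral operators. \textit{Bernoulli}, \textbf{6}, 113--167.

\bib Le Cam, L. (1973). Convergence of estimates under dimensionality
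restrictions. \textit{The Annals of Statistics}, \textbf{1}, 38--53.

\bib Luo, L. \& Hodges, J.S. (2020). Constraints in random effects
age-period-cohort models. \textit{Sociological Methodology}, \textbf{50},
276--317.

\bib Lyu, Z., Sisson, S.A. \& Welsh, A.H. (2024). Increasing dimension
asymptotics for two-way crossed mixed effect models. \textit{The Annals of
Statistics}, \textbf{52}, 2956--2978.

\bib R\"uschendorf, L. \& Thomsen, W. (1998). Closedness of sum spaces and
the generalized Schr\"odinger problem. \textit{Theory of Probability and
Its Applications}, \textbf{42}, 483--494.

\newpage
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\thesection}{S.\arabic{section}}
\setcounter{equation}{0}\setcounter{section}{0}
\centerline{\Large\bf Supplement}

\section{Derivation of Result \ref{res:main}}

\subsection{Notation}

For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius
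norms and $\preceq$ is the positive semidefinite order. The positive
constants $c$ and $C$ may change from line to line. We use two standard
facts. The penalized least squares form of the information is
\begin{equation}\label{eq:primal}
h^T\Isc h=\min_{(u_i),(v_{i'})}\Big\{
\frac1{\sigma^2}\sum_e(X_e^Th-Z_e^Tu_i-Z_e'^{\,T}v_{i'})^2
+\sum_iu_i^T\Sigma^{-1}u_i+\sum_{i'}v_{i'}^T(\Sigma')^{-1}v_{i'}\Big\}.
\end{equation}
The Gauss--Markov inequality is
\begin{equation}\label{eq:dual}
(\bX^T\bw)^T\Isc^{-1}(\bX^T\bw)\le\bw^T\bV\bw,\qquad\bw\in\real^N.
\end{equation}

\subsection{Lemmas}

All five lemmas assume (B1) and (B2), and also hold for the nested model.
They are proved in Section \ref{sec:lemmaProofs}.

\begin{lemma}\label{lem:avg}
Let $F_e=F(a_i,b_{i'},\xi_{ii'},\zeta_{ii'j})$ for a fixed vector-valued
$F$. Form averages either over all observations or over those with $j=1$.
If $E|F|<\infty$ then the overall average tends to $E(F)$ in probability.
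If $E|F|^2<\infty$ then the row averages $\bar F_i$ satisfy
$m^{-1}\sum_i|\bar F_i-E(F|a=a_i)|^2\convprob0$. The same holds for
columns.
\end{lemma}

In particular, $\bX$ has rank $p$ with probability tending to one.

\begin{lemma}\label{lem:slow}
The matrix $J_1$ is well defined and positive definite, and
$$m\Isc^{-1}\convprob\Omega\equiv P_1J_1^{-1}P_1^T,\qquad
m^{-1}P_1^T\Isc P_1\convprob J_1.$$
\end{lemma}

\begin{lemma}\label{lem:fast}
Assume also (B3) and, in the crossed case, (B4). For each $h\in\real^p$,
$$N^{-1}h^T\Isc h\convprob\sigma^{-2}\dist^2(X^Th,\Hsc),$$
and the limit is zero if and only if $h\in\Ssc$.
\end{lemma}

\begin{lemma}\label{lem:eig}
For each fixed $K$, only $o_P(m)$ eigenvalues of $\bZ^T\bZ$ are at
most $K$.
\end{lemma}

\begin{lemma}\label{lem:mle}
The maximum likelihood estimator exists with probability tending to one.
Stack $\Isc^{1/2}(\bhat-\beta)$ and the last three components of
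(\ref{eq:CLT}). The conditional law of this vector given $\Xsc$ converges
weakly, in probability, to $N(0,I)$.
\end{lemma}

\subsection{Final Steps for Result \ref{res:main}}

By Lemma \ref{lem:fast}, $J_2$ is positive definite. Put
$\Lambda\equiv[P_1(mJ_1)^{-1/2}\ \ P_2(NJ_2)^{-1/2}]$. Lemmas
\ref{lem:slow} and \ref{lem:fast} show that both diagonal blocks of
$\Lambda^T\Isc\Lambda$ tend to identity matrices. Its upper right block
$O$ is then $O_P(1)$, by positive semidefiniteness. The upper left block
of its inverse is $J_1^{1/2}P_1^T(m\Isc^{-1})P_1J_1^{1/2}$, which tends
to $I$. This block is also the inverse of the Schur complement
$I-OO^T+o_P(1)$. Hence $O\convprob0$ and
$$\Lambda^T\Isc\Lambda\convprob I.$$
This gives the attainable variance formula. Also, $\Lambda^{-1}\Isc^{-1/2}$
is a function of $\Xsc$ whose product with its transpose tends to $I$.
Applying it to $\Isc^{1/2}(\bhat-\beta)$ in Lemma \ref{lem:mle} yields
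(\ref{eq:CLT}).

\subsection{Derivation of Corollary \ref{cor:iff}}

(a) For $\bc=(\bc_\A^T,0)^T$, the limiting variance is
$$\bc^T\Omega\bc=\max\{2\bc_\A^Th_\A-\|(u,v)\|^2\},$$
with the maximum over the linear space of triples $(h,u,v)$ that satisfy
(\ref{eq:rep}). The constant triple $u=\Sigma\bc_\A$,
$v=\rho\Sigma'\bc_\A$, $h_\A=u+v$, $h_\B=0$ has value
$\bc_\A^T(\Sigma+\rho\Sigma')\bc_\A$. By concavity it is a maximizer if
and only if every directional derivative there vanishes. The derivative in
direction $(h,u,v)$ is $2\bc_\A^T\{h_\A-E(u)-E(v)\}$. Now let $\bc_\A$
vary.

(b) The entries of $X_\A$ lie in $\Hsc$, so
$\dist^2(X^Th,\Hsc)=\dist^2(R^Th_\B,\Hsc)=h_\B^TJh_\B$ for some
$J\preceq E(RR^T)$. Equality holds if and only if $R\perp\Hsc$, which is
the stated condition. If $J$ is non-singular then $\Ssc=\{h:h_\B=0\}$, and
the limiting covariance matrix is $\sigma^2J^{-1}$. If $J$ is singular
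then $\Ssc$ contains some $h$ with $h_\B\ne0$, and $\bc=(0,h_\B^T)^T$ is
not orthogonal to $\Ssc$.

(c) Constancy gives $E(X_\A R^T|a)=E(X_\A R^T|b)=E(X_\A R^T)=0$. So every
$h\in\Ssc$ has $h_\B=0$. Multiplying (\ref{eq:rep}) by $X_\A$ and taking
expectations gives $h_\A=E(u)+E(v)$.

\section{Derivation of Result \ref{res:rates}}

Since $\kappa>1/2$, we have $|s_k-s_l|\ge2-\sqrt2$ for $k\ne l$. So
$X_\A^2\le3$ when $a\ne b$. The event $b=a$ contributes exactly $1$ to
$M(a)$. Hence $1\le M(a)\le4$, and likewise for $M'(b)$. Also
$E|X_\A|^r\le3^{r/2}+\sum_k2^{k(r/2-2)}$, which is finite for $0<r<4$. The
two predictors are linearly independent, so (B2) and (B3) hold. By Lemma
\ref{lem:mle}, $\Isc_\B^{1/2}(\bhat_\B-\beta_\B)$ is asymptotically
$N(0,1)$ conditionally on $\Xsc$.

\subsection{Bounds on the Information}

We have $\Isc_\B=\min\{h^T\Isc h:h_\B=1\}$. In (\ref{eq:primal}) take
$h=(0,1)^T$, $u_i=s_{a_i}1(a_i\le k)$ and
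$v_{i'}=-s_{b_{i'}}1(b_{i'}\le k)$. The residual vanishes when
$\max(a_i,b_{i'})\le k$. Otherwise it lies between $0$ and
$(1-2^{-\kappa})^{-1}$. Therefore
\begin{equation}\label{eq:upper}
\Isc_\B\le C(N_k+\Pi_k),\qquad E(N_k)\le2^{1-k}N,\qquad
E(\Pi_k)\le Cm2^{-k}s_k^2,
\end{equation}
where $N_k$ counts the observations with $\max(a_i,b_{i'})>k$ and
$\Pi_k\equiv\sum u_i^2+\sum v_{i'}^2$. The last bound sums a geometric
series with ratio $2^{2\kappa-1}>1$.

Let $m_k$ and $m'_k$ count the rows with $a_i=k$ and the columns with
$b_{i'}=k$. With probability tending to one, $m_1,m'_1\ge m/4$. Let
$\bar Y_k$ be the mean response over the cells with $a_i=k$ and
$b_{i'}=1$. For $k\ge2$ with $m_k\ge1$, put $x_k\equiv1/(s_k-s_1)\le C/s_k$.
The statistic $\bar Y_k-x_k\bar Y_1/\sqrt2$ is conditionally unbiased for
$\beta_\B$, with conditional variance
$$x_k^2\Sigma\Big(\frac1{m_k}+\frac1{m_1}\Big)+\frac{\sigma^2}{m_km'_1n}
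+\frac{x_k^2\sigma^2}{2m_1m'_1n}
\le\frac C{m_k}\Big(\frac1{s_k^2}+\frac1{mn}\Big).$$
By (\ref{eq:dual}), with probability tending to one,
\begin{equation}\label{eq:lower}
\Isc_\B\ge c\,m_k\min(s_k^2,mn)\quad\mbox{for all }k\ge2.
\end{equation}

\subsection{Final Steps for Result \ref{res:rates}}

(a) Let $k$ be the least integer with $s_k^2\ge mn$. Then $2^k$ has exact
order $(mn)^{1-\gamma}$, so $m2^{-k}\to\infty$ and
$m_k/(m2^{-k})\convprob1$. Both (\ref{eq:upper}) and (\ref{eq:lower}) have
order $2^{-k}N$, which is of order $m(mn)^\gamma$.

(b) Now $mn/m^{2\kappa}\to\infty$. Take $k=\lceil\log_2m\rceil+l$ for a
fixed positive integer $l$. Then $P(N_k>0)\le2^{1-l}$ and
$E(\Pi_k)=O(m^{2\kappa})$. Since $l$ is arbitrary, $\Isc_\B/m^{2\kappa}$ is
bounded in probability. On the other hand,
$P(m_k\ge1)\ge1-\exp(-2^{-l-1})$, and on this event the right-hand side of
(\ref{eq:lower}) is at least $c\,2^{2\kappa l}m^{2\kappa}$ for large $m$.
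Thus
\begin{equation}\label{eq:tail}
\liminf_{m\to\infty}P(\Isc_\B>Km^{2\kappa})>0\quad\mbox{for every }K.
\end{equation}

Suppose that $\tau_m(\bhat_\B-\beta_\B)\convdist N(0,1)$. Along a
subsequence, $\tau_m^2/\Isc_\B$ converges in law to some
$\Xi\in[0,\infty]$. By conditional normality, $\Xi^{1/2}$ times an
independent $N(0,1)$ variable is $N(0,1)$. So $\Xi$ is finite and
$E\exp(-x\Xi)=\exp(-x)$ for $x\ge0$, which forces $\Xi=1$. Along the
subsequence, $\Isc_\B/\tau_m^2\convprob1$. Boundedness in probability then
gives $\tau_m^2=O(m^{2\kappa})$, and this contradicts (\ref{eq:tail}).

(c) Delete the column effects and suppose that $X^Th=X_\A u(a)$. The event
$b=a$ forces $u(a)=h_\A$, and then the event $b\ne a$ forces $h_\B=0$. The
nested case of Result \ref{res:main} gives the claim. The argument with
rows and columns exchanged is the same.

\section{Derivation of Result \ref{res:age}}\label{sec:ageProof}

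The predictors are bounded, and $M$ and $M'$ are continuous and positive
definite on compact intervals. This gives (B3) and (B4).

(a) Write $F_{u,v}(a,b)\equiv\phi_1(a+b)^Tu(a)+\phi_2(a+b)^Tv(b)$. Suppose
that $F_{u,v}(a,b)=g(a+b)$ almost everywhere, with $g$ smooth. By Fubini's
theorem there is a dense set of values $b$ for which the identity holds
for almost all $a$. For any $a_0$, the vectors $\phi_1(a_0+b)$ with $b$ in
this set span $\real^d$. Choose $d$ of them that form a basis, and solve
the corresponding equations for $u(a)$. This shows that $u$ agrees almost
everywhere near $a_0$ with a smooth function. So $u$, and likewise $v$,
may be taken smooth, and the identity then holds everywhere.

Let $\Psc$ be the space of smooth pairs for which $F_{u,v}$ depends only
on $a+b$, and let $\Ksc$ be the subspace on which $F_{u,v}=0$. Then $\Gsc$
is isomorphic to $\Psc/\Ksc$. The space $\Ksc$ has finite dimension.
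Indeed, the preceding argument and compactness show that on $\Ksc$ the
function $u$ is determined by the values of $v$ at a fixed finite set of
points, while $u=0$ forces $v=0$.

With dots denoting derivatives,
$$\Big(\frac\partial{\partial a}-\frac\partial{\partial b}\Big)F_{u,v}
=F_{\dot u,-\dot v}.$$
So a smooth pair lies in $\Psc$ if and only if $(\dot u,-\dot v)\in\Ksc$.
The map $(u,v)\mapsto(\dot u,-\dot v)$ from $\Psc$ to $\Ksc$ is therefore
onto, by integration. Its kernel consists of the constant pairs. Hence
$\dim\Psc=\dim\Ksc+d+d'$, as required. In the nested model $\Ksc=\{0\}$,
so $u$ is constant.

(b) A monomial $a^kb^l$ with $k+l<d+d'$ has $l<d$ or $k<d'$. In the first
case it equals $a^k(t-a)^l$, which has the form $Z^Tu(a)$. In the second
it has the form $Z'^{\,T}v(b)$. So $\Gsc$ contains the stated polynomials,
and by (a) it contains nothing else.

(c) Here $\Ssc=\real^3$. The reciprocal of the limiting variance is the
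minimum of $\|(u,v)\|^2$ over representations of vectors with $h_\B=1$. By
symmetry and convexity we may take $v=u=(u_1,u_2)^T$. Applying
$\partial^2/\partial a\partial b$ to (\ref{eq:rep}) gives
$\dot u_2(a)+\dot u_2(b)=2$, so $u_2(a)-a$ is constant. Then
$$\|(u,u)\|^2=2E(u^T\Sigma^{-1}u)\ge2E(u_2^2)/\Sigma_{22}
\ge2\,\mathrm{Var}(a)/\Sigma_{22}.$$
Equality holds for $u(a)=(\Sigma_{12}/\Sigma_{22},\,1)^T(a-Ea)$, for which
$F_{u,u}=(t+\Sigma_{12}/\Sigma_{22})(t-Et)$. Inserting this pair in
(\ref{eq:primal}) also proves (\ref{eq:finite}).

\section{Proofs of Lemmas}\label{sec:lemmaProofs}

\subsection{Proof of Lemma \ref{lem:avg}}

Observations that share neither a row nor a column are independent. Given
$a_i$, the cells of row $i$ are independent. By (B1), each row and column
has weight $O(1/m)$ in the overall average, and each cell has weight
$O(1/m)$ in its row average. Both mean squared errors are therefore
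$O(E|F|^2/m)$. Truncation extends the first claim to integrable $F$.

\subsection{Proof of Lemma \ref{lem:slow}}

The map $(u,v)\mapsto Z^Tu+Z'^{\,T}v$ is continuous into $L^1$. So the
representations of $h\in\Ssc$ form a closed affine set, which contains
zero only if $h=0$. Its element of least norm is linear in $h$. Hence
$J_1$ is well defined and positive definite. Inserting these elements in
(\ref{eq:primal}) makes all residuals vanish, and the law of large numbers
gives
\begin{equation}\label{eq:oneSide}
m^{-1}P_1^T\Isc P_1\preceq J_1+o_P(1),\qquad
m\Isc^{-1}\succeq mP_1(P_1^T\Isc P_1)^{-1}P_1^T\succeq\Omega+o_P(1).
\end{equation}

For the reverse bound let $\varphi$ be a bounded function of
$(a,b,\xi,\zeta)$, and put
$$\mu(\varphi)\equiv E(\varphi X),\qquad
\Bsc\varphi\equiv\big(\Sigma E(\varphi Z|a),\
\rho\Sigma'E(\varphi Z'|b)\big).$$
Let $\bw$ have entries $\varphi_e1(j=1)/(mm')$. Lemma \ref{lem:avg} gives
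$\bX^T\bw\convprob\mu(\varphi)$ and
$m\bw^T\bV\bw\convprob\|\Bsc\varphi\|^2$. The map $\mu$ is onto $\real^p$
because $E(XX^T)$ is non-singular. Applying (\ref{eq:dual}) to preimages
of a basis shows that $m\Isc^{-1}=O_P(1)$. A second application gives
\begin{equation}\label{eq:otherSide}
m\,\bc^T\Isc^{-1}\bc\le\|\Bsc\varphi\|^2+o_P(1)
\quad\mbox{whenever }\mu(\varphi)=\bc.
\end{equation}

Let $(u,v)$ be the element of least norm in the closure of
$\{\Bsc\varphi:\mu(\varphi)=\bc\}$. It is orthogonal to $\Bsc\varphi$
whenever $\mu(\varphi)=0$. So the linear functional
$$\varphi\mapsto\langle\Bsc\varphi,(u,v)\rangle
=E\{\varphi(Z^Tu+Z'^{\,T}v)\}$$
equals $\mu(\varphi)^Th$ for some $h$. As $\varphi$ is arbitrary, $(u,v)$
represents $h$. Letting $\Bsc\varphi\to(u,v)$ with $\mu(\varphi)=\bc$
gives $\bc^Th=\|(u,v)\|^2$. Consequently
$$\bc^T\Omega\bc\ge2\bc^Th-\|(u,v)\|^2
=\inf_{\mu(\varphi)=\bc}\|\Bsc\varphi\|^2.$$
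Together with (\ref{eq:oneSide}) and (\ref{eq:otherSide}), this proves
$m\Isc^{-1}\convprob\Omega$. The second limit follows by multiplying the
second chain in (\ref{eq:oneSide}) by $P_1^T$ and $P_1$.

\subsection{Proof of Lemma \ref{lem:fast}}

\subsubsection{The Population Problem}

Put $W\equiv M(a)^{-1/2}Z$ and $W'\equiv M'(b)^{-1/2}Z'$. Then $\Hsc$ is
the range of $\Asc(x,y)\equiv W^Tx(a)+W'^{\,T}y(b)$, acting on square
integrable pairs. With the ordinary $L^2$ norms,
$$\|\Asc(x,y)\|^2=\|x\|^2+\|y\|^2+2\langle x,Ty\rangle,$$
where $T$ is the integral operator with kernel $E(WW'^{\,T}|a,b)$. We have
$\|T\|\le1$, and $T$ is Hilbert--Schmidt by (B3) and (B4). So $\Asc^*\Asc$
is the identity plus a compact operator, and $\Hsc$ is closed.

Let $(\alpha_l,\alpha'_l)$ be the finitely many orthonormal singular pairs
of $T$ with singular value one. The last display gives
\begin{equation}\label{eq:null}
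W^T\alpha_l(a)=W'^{\,T}\alpha'_l(b)\quad\mbox{almost surely}.
\end{equation}
The operator $T-\sum_l\alpha_l\otimes\alpha'_l$ has norm $\theta<1$.

Write $X^Th=\Asc(x,y)+r$ with $r\perp\Hsc$, so that $E(rW|a)=0$ and
$E(rW'|b)=0$. By (B3), $u=M^{-1/2}x$ and $v=(M')^{-1/2}y$ are square
integrable. Thus $r=0$ implies $h\in\Ssc$. Inserting $(u,v)$ in
(\ref{eq:primal}) gives $\sigma^2h^T\Isc h/N\le E(r^2)+o_P(1)$. Dropping
the penalty in (\ref{eq:primal}) gives
\begin{equation}\label{eq:RSS}
\sigma^2h^T\Isc h\ge\min_{(x_i),(y_{i'})}
\sum_e(r_e-W_e^Tx_i-W_e'^{\,T}y_{i'})^2.
\end{equation}
We now bound this minimum from below.

\subsubsection{Truncation}

Fix $0<\varepsilon\le(1-\theta)/8$. Let $\omega(a)$ and $\omega'(b)$ be
the conditional means of $\{E(|W|^2+|W'|^2\,|\,a,b)\}^2$ given $a$ and
given $b$. They are integrable, so $tP(\omega>t)\to0$ and
$tP(\omega'>t)\to0$ as $t\to\infty$. Hence there is
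$\delta\in(0,\varepsilon)$ such that each of $\omega$ and $\omega'$
exceeds $\varepsilon^2/(4\delta)$ with probability at most $\delta/2$.
Let $O_L$ be the event $\max(|W|,|W'|)>L$, and put
$$A\equiv\{a:\ \omega(a)\le\varepsilon^2/(4\delta),\ \
E(|W|^21_{O_L}|a)\le\varepsilon/2\}.$$
Define $B$ in the same way from $\omega'$ and $W'$. Choose $L$ so large
that $O_L$, $\{a\notin A\}$ and $\{b\notin B\}$ each have probability at
most $\delta$.

Let $\chi$ indicate the event $\{a\in A,\,b\in B\}\setminus O_L$. Then
$E(1-\chi)\le3\varepsilon$. Since $a$ and $b$ are independent, the
Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:trunc}
E\{(1-\chi)|W|^2\,|\,a\}\le\varepsilon/2+\{\omega(a)\delta\}^{1/2}
\le\varepsilon\quad\mbox{for }a\in A.
\end{equation}
The same bound holds for $W'$ and $b\in B$.

Keep only the terms of (\ref{eq:RSS}) with $\chi_e=1$. Call a row or
column \emph{retained} if $a_i\in A$ or $b_{i'}\in B$ respectively, and
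set the other $x_i$ and $y_{i'}$ to zero. By (\ref{eq:null}), subtracting
a combination of the $\alpha_l(a_i)$ from the retained $x_i$, and adding
the same combination of the $\alpha'_l(b_{i'})$ to the retained $y_{i'}$,
changes none of the kept terms. So we may restrict the minimum to vectors
with
\begin{equation}\label{eq:orth}
\sum_i\alpha_l(a_i)^Tx_i=0\quad\mbox{for all }l.
\end{equation}

\subsubsection{A Sample Spectral Gap}

Put $q\equiv m^{-1}\sum|x_i|^2+(m')^{-1}\sum|y_{i'}|^2$ and
$n_0\equiv\min n_{ii'}$. Using only observations with $j\le n_0$, let
$D_i$, $D'_{i'}$ and $K_{ii'}$ be the row, column and cell averages of
$\chi WW^T$, $\chi W'W'^{\,T}$ and $\chi WW'^{\,T}$ respectively. The
average of $\chi_e(W_e^Tx_i+W_e'^{\,T}y_{i'})^2$ over these observations is
\begin{equation}\label{eq:form}
\frac1m\sum_ix_i^TD_ix_i+\frac1{m'}\sum_{i'}y_{i'}^TD'_{i'}y_{i'}
+\frac2{mm'}\sum_{i,i'}x_i^TK_{ii'}y_{i'}.
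\end{equation}
Given $a_i\in A$, the matrix $D_i$ averages $m'$ independent bounded
matrices. By (\ref{eq:trunc}) its mean is at least $(1-\varepsilon)I$.
Hoeffding's inequality and a union bound show that, with probability
tending to one, all retained $D_i$ and $D'_{i'}$ are at least
$(1-2\varepsilon)I$.

Under (\ref{eq:orth}) we may replace $K_{ii'}$ in (\ref{eq:form}) by
$$K^\circ_{ii'}\equiv K_{ii'}-1(a_i\in A,\,b_{i'}\in B)
\sum_l\alpha_l(a_i)\alpha'_l(b_{i'})^T.$$
These blocks are uniformly bounded, because $\alpha_l=T\alpha'_l$ gives
$|\alpha_l|^2\le\omega$, and similarly $|\alpha'_l|^2\le\omega'$. Their
conditional mean given $(a_i,b_{i'})$ is the kernel of a Hilbert--Schmidt
operator $T_\varepsilon$. This operator differs from the restriction of
$T-\sum_l\alpha_l\otimes\alpha'_l$ to $A\times B$ by the operator with
kernel $1_A(a)1_B(b)E\{(1-\chi)WW'^{\,T}|a,b\}$. The latter has norm at
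most $\varepsilon$, by (\ref{eq:trunc}) and the Cauchy--Schwarz
inequality. So $\|T_\varepsilon\|\le\theta+\varepsilon$.

Let $\bK$ have blocks $K^\circ_{ii'}/\sqrt{mm'}$. For fixed $k\ge2$,
$\tr\{(\bK\bK^T)^k\}$ is an average of bounded terms, each indexed by $k$
rows and $k$ columns. The proportion with a repeated index tends to zero.
Every other term involves $2k$ distinct cells, which are independent given
the $a_i$ and $b_{i'}$. Therefore
$$E\tr\{(\bK\bK^T)^k\}\to\tr\{(T_\varepsilon T_\varepsilon^*)^k\}
\le(\theta+\varepsilon)^{2k-2}\tr(T_\varepsilon T_\varepsilon^*).$$
Applying Markov's inequality, and then letting $k\to\infty$, gives
$P(\|\bK\|>\theta+2\varepsilon)\to0$. With probability tending to one,
(\ref{eq:form}) is thus at least
$(1-\theta-4\varepsilon)q\ge(1-\theta)q/2$. Since $N\le Cmm'n_0$, we
obtain
\begin{equation}\label{eq:gap}
N^{-1}\sum_e\chi_e(W_e^Tx_i+W_e'^{\,T}y_{i'})^2\ge cq
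\end{equation}
for all vectors satisfying (\ref{eq:orth}), with $c$ free of
$\varepsilon$.

\subsubsection{Completion}

For $a\in A$ we have $E(\chi rW|a)=-E\{(1-\chi)rW|a\}$, and for
$a\notin A$ the left side is zero. So (\ref{eq:trunc}) gives
$E|E(\chi rW|a)|^2\le\varepsilon E(r^2)$, and likewise for columns. By
Lemma \ref{lem:avg} and the Cauchy--Schwarz inequality, uniformly in the
$x_i$ and $y_{i'}$,
$$\Big|N^{-1}\sum_e\chi_er_e(W_e^Tx_i+W_e'^{\,T}y_{i'})\Big|
\le C\{\varepsilon E(r^2)+o_P(1)\}^{1/2}q^{1/2}.$$
Expanding the square in (\ref{eq:RSS}), using (\ref{eq:gap}) and
minimizing over $q$ gives
$$\sigma^2h^T\Isc h/N\ge E(\chi r^2)-C\varepsilon E(r^2)-o_P(1),$$
with $C$ free of $\varepsilon$. Letting $\varepsilon\to0$ proves the
limit. If $h\in\Ssc$ then $h^T\Isc h=O_P(m)$ by Lemma \ref{lem:slow}, so
the limit is zero.

In the nested model $T$, $W'$, $y$ and $\bK$ are absent, and $\Asc$ is an
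isometry. Take $\theta=0$, let $B$ be the whole space and omit the
condition on $\omega$ from $A$. Then (\ref{eq:trunc}) is immediate and
(B4) is not used.

\subsection{Proof of Lemma \ref{lem:eig}}

Keep only observations with $j=1$ and $\max(|Z_e|,|Z'_e|)\le L$, which can
only decrease $\bZ^T\bZ$. The result is $\mathbf{D}+\mathbf{F}$, where
$\mathbf{D}$ has one diagonal block for each row and each column, and
$\|\mathbf{F}\|_F^2\le2mm'L^4$. Given $\varepsilon>0$, (B2) lets us choose
$L$ and $\eta>0$ so that each truncated version of $M(a)$ and $M'(b)$ is
at least $2\eta I$ with probability at least $1-\varepsilon$. By Lemma
\ref{lem:avg}, all but at most $\varepsilon(m+m')+o_P(m)$ blocks of
$\mathbf{D}$ are at least $\eta\min(m,m')I$. Only $O(1)$ eigenvalues of
$\mathbf{F}$ exceed $\eta\min(m,m')/2$ in modulus. By Weyl's inequality,
all but at most $C\varepsilon m+o_P(m)$ eigenvalues of $\bZ^T\bZ$ are at
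least $\eta\min(m,m')/2$. Since $\varepsilon$ is arbitrary, the lemma
follows.

\subsection{Proof of Lemma \ref{lem:mle}}

We condition on $\Xsc$ and pass to almost surely convergent subsequences.
It then suffices to treat non-random designs for which $\bX$ has rank $p$,
$\log\{1+\tr(\bZ^T\bZ)\}=o(m)$, and the count in Lemma \ref{lem:eig} is
$o(m)$ for every $K$. Let $\psi\equiv(\vech\Sigma,\vech\Sigma',\sigma^2)$
be the true covariance parameter. Tildes mark candidate values, and
$L(\psit)$ is the likelihood maximized over $\beta$.

\subsubsection{Consistency}

Let $\bX_\perp$ have orthonormal columns spanning the null space of
$\bX^T$, and let $p_{\psit}$ be the density of $\bX_\perp^T\bY$. The usual
relation between profile and restricted likelihoods is
$L(\psit)\propto p_{\psit}\,|\bX^T\bVt^{-1}\bX|^{1/2}$. Hence
\begin{equation}\label{eq:profile}
L(\psit)/L(\psi)\le(\|\bV\|/\sigt^2)^{p/2}\,p_{\psit}/p_\psi.
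\end{equation}
Put $\nu(\psit)\equiv\max(\log\|\Sigt\|,\log\|\Sigt'\|,|\log\sigt^2|)$ and
fix a small $\varepsilon>0$. We claim that, for large $m$,
\begin{equation}\label{eq:affinity}
\int(p_{\psit}\,p_\psi)^{1/2}\le\exp[-cm\{1+\nu(\psit)\}]
\quad\mbox{whenever }|\psit-\psi|\ge\varepsilon/2.
\end{equation}

The integral is $\prod_l\cosh(\frac12\log\lambda_l)^{-1/2}$, where the
$\lambda_l$ are the eigenvalues of $\bX_\perp^T\bVt\bX_\perp$ relative to
$\bX_\perp^T\bV\bX_\perp$. Imposing $\bX^T\bw=0$ costs at most $p$
dimensions. So, by the Courant--Fischer theorem, it suffices to find a
subspace of dimension at least $cm$ on which
$\log(\bw^T\bVt\bw/\bw^T\bV\bw)$ has constant sign and modulus at least
$c\{1+\nu(\psit)\}$. Two kinds of subspace are available.
\begin{itemize}
\item[(i)] The null space of $\bZ^T$ has dimension at least $N-O(m)$. On
it the ratio is $\sigt^2/\sigma^2$.
\item[(ii)] Fix a unit vector $x\in\real^d$. Consider the vectors
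$g=(y\otimes x,0)$, $y\in\real^m$, that lie in the span of the
eigenvectors of $\bZ^T\bZ$ with eigenvalue above $K$. They form a space of
dimension $m-o(m)$, uniformly in $x$. Put $\bw=\bZ(\bZ^T\bZ)^+g$. Then
$\bZ^T\bw=g$ and $|\bw|^2\le|y|^2/K$, so the ratio is
$$\frac{x^T\Sigt x+\vartheta\sigt^2}{x^T\Sigma x+\vartheta\sigma^2}
\quad\mbox{for some }\vartheta\in[0,1/K].$$
The same construction applies to $\Sigma'$.
\end{itemize}
Suppose first that $\nu(\psit)$ exceeds a large constant. According to
which term attains the maximum, use (i), or (ii) with $K=1$ and $x$ a
leading eigenvector. The logarithm then has modulus at least
$\nu(\psit)/2$. Otherwise $\psit$ is bounded, and one of
$|\sigt^2-\sigma^2|$, $\|\Sigt-\Sigma\|$ and $\|\Sigt'-\Sigma'\|$ is at
least $c\varepsilon$. Use (i), or (ii) with a large fixed $K$ and $x$ an
eigenvector attaining the norm of the difference. This proves
(\ref{eq:affinity}).

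For $k\ge1$, consider the $\psit$ with $|\psit-\psi|\ge\varepsilon$ and
$k-1\le\nu(\psit)<k$. This set can be split into at most
$\exp\{Ck+o(m)\}$ pieces, on each of which $\bVt$ varies by at most
$\exp(-k)/N$ in norm. Pick a point in each piece and let $\psi^*$ be that
point multiplied by $1+1/N$. Since $\bVt\succeq\exp(-k)I$, throughout the
piece we have
$$\bVt\preceq\bV^*\preceq(1+1/N)^2\bVt\quad\mbox{and so}\quad
p_{\psit}\le3p_{\psi^*}.$$
For large $m$, also $|\psi^*-\psi|\ge\varepsilon/2$ and
$1+\nu(\psi^*)\ge k/2$. By (\ref{eq:profile}), if $L(\psit)\ge L(\psi)$
somewhere in the piece then $p_{\psi^*}/p_\psi\ge\exp\{-Ck-o(m)\}$. Apply
Markov's inequality to the square root of this ratio and use
(\ref{eq:affinity}). Summing over pieces gives
$$P\{L(\psit)\ge L(\psi)\mbox{ for some }|\psit-\psi|\ge\varepsilon\}
\le\sum_{k\ge1}\exp\{Ck+o(m)-cmk\}\to0,$$
since the $o(m)$ terms do not depend on $k$. As $L$ is continuous near
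$\psi$, a global maximizer exists with probability tending to one, and
every global maximizer is consistent.

\subsubsection{Information for the Covariance Parameters}

Put $A_s\equiv\bV^{-1/2}(\partial\bV/\partial\psi_s)\bV^{-1/2}$ and
$f_s\equiv\|A_s\|_F$. Positive definiteness of the true parameters gives
$\|A_s\|\le C$. By Woodbury's identity,
$$\bG^{-1}-\bZ^T\bV^{-1}\bZ
=\bG^{-1}(\bG^{-1}+\bZ^T\bZ/\sigma^2)^{-1}\bG^{-1}.$$
This positive definite matrix has bounded norm, and the eigenvalue counts
show that its trace is $o(m)$. So, for coordinates of $\Sigma$ and
$\Sigma'$,
$$\tr(A_sA_t)=\tr\Big(\bG^{-1}\frac{\partial\bG}{\partial\psi_s}
\bG^{-1}\frac{\partial\bG}{\partial\psi_t}\Big)+o(m).$$
The leading term is block diagonal. Its $\Sigma$ block is
$mD^T(\Sigma^{-1}\otimes\Sigma^{-1})D=2m\Upsilon(\Sigma)^{-1}$, and its
$\Sigma'$ block is $2m'\Upsilon(\Sigma')^{-1}$. Since $\bZ$ has rank
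$O(m)$, the $\sigma^2$ entry is $\tr(\bV^{-2})=N/\sigma^4+O(m)$, and the
remaining entries are $O(m)=o(\sqrt{mN})$. Thus $f_s\to\infty$, and the
matrix with entries $\tr(A_sA_t)/(f_sf_t)$ has a non-singular, block
diagonal limit.

\subsubsection{Asymptotic Normality}

Put $\bz\equiv\bV^{-1/2}(\bY-\bX\beta)\sim N(0,I)$ and
$Q\equiv\bV^{-1/2}\bX\Isc^{-1/2}$, so that $Q^TQ=I$. For
$\delta\equiv\psit-\psi$ let $\Gamma\equiv(I+\sum_s\delta_sA_s)^{-1}$. Then
\begin{equation}\label{eq:loglik}
2\log L(\psit)=\mbox{constant}+\log|\Gamma|-\bz^T\Gamma\bz
+\bz^T\Gamma Q(Q^T\Gamma Q)^{-1}Q^T\Gamma\bz.
\end{equation}
At the maximizer $\widehat\delta$ we have
$\Isc^{1/2}(\bhat-\beta)=(Q^T\Gamma Q)^{-1}Q^T\Gamma\bz$. By consistency
there are constants $\eta_m\to0$ with $P(|\widehat\delta|\le\eta_m)\to1$.

If $\Pi$ is a product of $k$ of the matrices $A_t$ then
$E|Q^T\Pi\bz|\le\sqrt p\,C^k$. If $\Pi$ is a product of $A_s$ and $k$
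others, in any order, then $E|\bz^T\Pi\bz-\tr\Pi|\le\sqrt2\,C^kf_s$.
Expand $\Gamma$ in its Neumann series and sum these bounds. Uniformly over
$|\delta|\le\eta_m$, this gives
\begin{gather*}
Q^T\Gamma\bz=Q^T\bz+o_P(1),\qquad Q^T\Gamma A_s\Gamma\bz=O_P(1),\\
\bz^T\Gamma A_s\Gamma\bz-\tr(\Gamma A_s\Gamma)
=\bz^TA_s\bz-\tr A_s+o_P(f_s).
\end{gather*}
Hence $\Isc^{1/2}(\bhat-\beta)=Q^T\bz+o_P(1)$, and the last term of
(\ref{eq:loglik}) has gradient $O_P(1)$. The other terms have
$\delta_s$-derivative $\bz^T\Gamma A_s\Gamma\bz-\tr(\Gamma A_s)$. Also
$$\tr(\Gamma A_s\Gamma)-\tr(\Gamma A_s)
=-\sum_t\delta_t\tr(\Gamma A_s\Gamma A_t)
=-\sum_t\delta_t\{\tr(A_sA_t)+o(f_sf_t)\}.$$
The likelihood equations therefore read
$$\sum_t\Big\{\frac{\tr(A_sA_t)}{f_sf_t}+o_P(1)\Big\}f_t\widehat\delta_t
=\frac{\bz^TA_s\bz-\tr A_s}{f_s}+o_P(1).$$

Any fixed linear combination of these normalized quadratic forms and
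$Q^T\bz$ has the form $\bz^TA\bz-\tr A+\bw^T\bz$, where $A$ is symmetric,
$\|A\|\to0$, and $\|A\|_F$ and $|\bw|$ are bounded. Diagonalizing $A$
shows that its log characteristic function at $x$ is
$-x^2(2\|A\|_F^2+|\bw|^2)/2+o(1)$. So the normalized quadratic forms are
jointly asymptotically normal, with covariances $2\tr(A_sA_t)/(f_sf_t)$,
and are asymptotically independent of $Q^T\bz\sim N(0,I)$. Solving the
likelihood equations and inserting the blocks found above gives the
asymptotic covariances $\Upsilon(\Sigma)/m$, $\Upsilon(\Sigma')/m'$ and
$2\sigma^4/N$, with the three blocks asymptotically independent. This
proves the lemma.

\end{document}
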